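\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,enumitem}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{coro}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\av}{av}
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\cG{\mathcal G}
\def\cV{\mathcal V}
\def\cN{\mathcal N}
\def\cX{\mathcal X}
\def\cA{\mathcal A}

\title{Memoryless Distributed Convex Optimization over Every Static Strongly Connected Digraph Using only Sign of Relative State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an unbalanced digraph, the distributed subgradient method minimizes a wrongly weighted sum of the local costs. Known remedies use out-degrees, identifiers, or auxiliary variables passed between agents. We show that on a static strongly connected digraph none of these is needed, and neither is the magnitude of the relative state. Our agents are anonymous, share a clock, toss private coins, and store only their own states. In each step and coordinate, an agent learns from noiseless signs only whether some neighbor is ahead of it. One parameter-free algorithm drives all states almost surely to a common minimizer of the unweighted sum, from any initial states, whenever the costs are convex, their subgradients grow at most linearly, and a minimizer exists. Given bounds on the network size, the subgradients and the initial error, the expected best error within a prescribed horizon of $K$ steps is $O((\ln K/K)^{1/3})$. It is $O(\sqrt{\ln K/K})$ if the agents share a random seed or the gradients are Lipschitz. The constants are polynomial in the size bound. We also prove that state-dependent switching among directed cycles makes consensus impossible for memoryless sign rules, although exact relative states suffice there.
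\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, unbalanced digraphs, sign of relative state, anonymous networks, memoryless algorithms.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} distributed optimization, each agent of a network holds one cost function, and the agents jointly seek a minimizer of the sum \cite{NO09,NOR18}. Most algorithms let neighbors exchange real vectors. Zhang, You and Ba\c{s}ar \cite{ZYB} showed that much less suffices on an undirected graph. Their iteration
\begin{equation}\label{zyb}
x_i^{k+1}=x_i^k+\lambda\rho^k\sum_{j\in\cN_i}a_{ij}\sgn(x_j^k-x_i^k)-\rho^k\nabla f_i(x_i^k)
\end{equation}
attains the rate $O(\ln k/\sqrt k)$, although an agent only senses on which side each neighbor lies. It needs no messages, no common origin and no variable besides $x_i$. Continuous-time sign rules appear in \cite{CLX,LRF}.

Sensing, however, is often one-way, and an agent does not know who is watching it. The natural network for a rule like \eqref{zyb} is therefore a digraph with unknown out-degrees. The analysis in \cite{ZYB} does not reach this case. It identifies \eqref{zyb} with a subgradient step for a penalized cost, which requires $a_{ij}=a_{ji}$.

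Digraphs are difficult even with exact information. Linear consensus weights the agents by a Perron vector $\pi$, so the subgradient method minimizes $\sum_i\pi_if_i$ \cite{MA,XYTSW}. Subgradient-push \cite{NO15} and weight balancing \cite{MO} remove this bias using out-degrees and an additional transmitted variable. Row-stochastic methods \cite{MA,XMXAK}, the epigraph method \cite{XYTSW} and the recent pull-with-memory protocol \cite{LSY} avoid out-degrees. They number the agents and transmit vectors whose length grows with the network. Hendrickx and Tsitsiklis \cite{HT} showed that deterministic anonymous agents that broadcast without knowing their out-degrees cannot even compute an average.

Randomization circumvents that impossibility. Building on \cite{MS}, Charron-Bost and Lambein-Monette \cite{CL} approximate averages on anonymous time-varying digraphs by propagating minima of exponential samples. Their work and \cite{ZYB} are the closest to ours. Their agents store the samples and forward them as messages, and an agent of the type \eqref{zyb} can do neither. Such an agent cannot even copy the state of a neighbor, since it does not know how far away the neighbor is.

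This paper proves that agents of the type \eqref{zyb}, given private coins, solve the problem exactly on every static strongly connected digraph. One algorithm serves all such digraphs, all initial states, and all convex costs whose subgradients grow at most linearly and whose sum has a minimizer (Theorem~\ref{t:conv}). To our knowledge, no earlier algorithm solves the unweighted problem on general digraphs without out-degrees, identifiers and auxiliary variables, even from exact relative states. Our algorithm senses one bit per agent and coordinate, whereas \eqref{zyb} senses one per neighbor. It assumes synchronous steps and noiseless signs.

In place of a penalty function we use the following observation. Let every agent step back whenever no neighbor is ahead of it. The network then retreats forever, at a speed that depends on the graph. If one agent jumps far ahead, all others come to a standstill until it has returned. Each additional unit of the jump delays the network by exactly one step, \emph{whichever agent jumped}. We let the jump probabilities depend on the subgradients, and we combine finitely many mirrored runs so that only this delay survives in expectation. The result is a stochastic subgradient step for the unweighted sum (Theorem~\ref{t:drift}).

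We also give finite-horizon bounds when the agents know bounds on the network size, the subgradients and the initial error (Theorem~\ref{t:rate}). The rate is $O(\sqrt{\ln K/K})$ with a shared random seed or Lipschitz gradients, and $O((\ln K/K)^{1/3})$ otherwise. The constants are polynomial in the size bound, while the worst-case constants in \cite{NO15} are exponential. The polynomials have high degree, and we do not claim that they or the rates are optimal.

We then show that some restriction on switching is necessary. If the graph is a directed cycle that changes with the order of the states, memoryless sign rules cannot reach consensus (Theorem~\ref{t:imp}). The classical method solves the problem on the same graphs, so here signs are strictly weaker than relative states. For randomly activated digraphs, one bit of memory per coordinate suffices (Corollary~\ref{c:rand}).

Several ingredients have precedents. The stepping rule is a real-valued relative of scheduling by edge reversal \cite{BG}, in which a node that stops eventually blocks all others. Estimating a sum from rare random events underlies \cite{MS,CL}. Expanding a response in the rate of rare disturbances is the light-traffic method of \cite{RSi}. Extrapolation and signed sampling of experiments are used in quantum error mitigation \cite{TBG}. Perturbing the query point is randomized smoothing \cite{DBW}.

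Section~\ref{s:prob} states the problem. Section~\ref{s:alg} presents the algorithm and its interpretation, and Section~\ref{s:conv} proves convergence. Section~\ref{s:tv} treats time-varying digraphs, Section~\ref{s:app} considers quantile regression, and Section~\ref{s:con} concludes. Two technical lemmas are proved in the appendices.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm, $[a]_+=\max\{a,0\}$, and $\sgn$ acts on each coordinate, with $\sgn(0)=0$. Bold letters denote vectors with one entry per agent, and $\bm e_i$ is the $i$-th unit vector. For $\bm y\in\bR^n$, let $\av(\bm y)=\frac1n\sum_iy_i$ and $v(\bm y)=\max_iy_i-\min_iy_i$. The \emph{spread} of states $x_1,\dots,x_n\in\bR^d$ is $\max_{i,j}\|x_i-x_j\|_\infty$, and $\bar x$ is their mean. We write $\nabla f_i$ for a fixed Borel selection of subgradients.

\section{Problem Formulation}\label{s:prob}

\subsection{Basics of Directed Graphs}
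A digraph $\cG$ on $\cV=\{1,\dots,n\}$, $n\ge2$, is given by the sets $\cN_i\subseteq\cV\setminus\{i\}$ of agents that $i$ \emph{observes}. A \emph{chain} of length $s$ from $i_0$ to $i_s$ is a sequence $i_0,\dots,i_s$ in which each agent observes the next. The digraph is \emph{strongly connected} if there is a chain from every agent to every other. A shortest chain has length at most $n-1$.

\begin{assum}\label{a:graph}
$\cG$ is static and strongly connected.
\end{assum}

\subsection{Distributed Optimization Problem}
Agent $i$ holds a convex function $f_i:\bR^d\to\bR$, and the goal is to
\begin{equation}\label{prob}
\underset{x\in\bR^d}{\text{minimize}}\quad f(x):=\sum_{i=1}^nf_i(x).
\end{equation}

\begin{assum}\label{a:cost}
The set $\cX^\star$ of minimizers is nonempty, and $\|\nabla f_i(x)\|\le c_0(1+\|x\|)$ for some $c_0$ and all $i,x$.
\end{assum}

The growth condition covers Lipschitz costs and quadratic costs. We write $f^\star$ for the optimal value. The next definition describes the information pattern of \eqref{zyb} with unit weights, with randomization added.

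\begin{defi}[Memoryless sign rule]\label{d:rule}
In a memoryless sign rule, $x_i^{k+1}-x_i^k$ is a measurable function, the same for all agents, of
\begin{enumerate}[label=(\alph*)]
\item the time $k$ and a private random seed, the seeds being i.i.d.\ over agents and times;
\item the multiset $\{\sgn(x_j^k-x_i^k):j\in\cN_i\}$;
\item one subgradient $\nabla f_i(x_i^k+\zeta)$, where the offset $\zeta$ is determined by (a).
\end{enumerate}
In a rule \emph{with a shared seed}, (a) also includes one random variable that is common to all agents and independent of the private seeds.
\end{defi}

The agents thus agree on the time, the coordinate axes and the unit of length. They need not agree on an origin. The following instance of the symmetry argument of \cite{HT} shows why randomness is needed.

\begin{example}\label{ex:det}
Agents of type A have cost $x^2$, and agents of type B have cost $(x-1)^2$. In the first network there are two agents of each type, and each observes both agents of the other type. In the second network, $a_1$ observes $b_1,b_2$, agent $a_2$ observes $b_2,b_3$, and each of $b_1,b_2,b_3$ observes $a_1,a_2$. In both networks every agent observes exactly two agents of the other type. If the initial states depend only on the type, a deterministic anonymous algorithm produces the same trajectories in both. The minimizers, however, are $1/2$ and $3/5$.
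\end{example}

\section{A Distributed Optimization Algorithm over Static Digraphs}\label{s:alg}

\subsection{The Distributed Optimization Algorithm}
The algorithm runs in \emph{cycles}. The parameters of a cycle are an integer $N\ge2$, a clipping level $c>0$, a stepsize $\rho>0$, a radius $r\ge0$ and a tolerance $\epsilon\in(0,\rho/2]$. We set
\[
H_0=N^2,\ \ H_1=4N^3,\ \ M=11N^4,\ \ S=\Big\lceil\log_2\frac{N\rho}{\epsilon}\Big\rceil .
\]
There are two kinds of steps. All agents take them simultaneously, and the formulas apply to each coordinate separately.

A \emph{retreat step} of signed size $\delta\ne0$ is
\begin{equation}\label{retreat}
x_i\leftarrow\begin{cases}x_i-\delta,&\text{if }\delta\sgn(x_j-x_i)\le0\ \ \forall j\in\cN_i,\\ x_i,&\text{otherwise.}\end{cases}
\end{equation}

A \emph{kick step} has a size $\delta\neq 0$, a height $H$, an intensity $p\in[0,1]$ and a sign $\sigma\in\{\pm1\}$. Agent $i$ draws $\zeta_i$ uniformly from $[-1,1]^d$, computes $g_i=\nabla f_i(x_i+r\zeta_i)$, and sets
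\begin{equation}\label{kick}
x_i\leftarrow x_i+\delta(u_i+H\xi_i).
\end{equation}
Here $u_i$ is uniform on $[0,1)$ and independent of everything else. The variable $\xi_i\in\{0,1\}$ is a private coin with
\[
\bP(\xi_i=1\mid g_i)=p\min\{1,[-\sigma g_i/c]_+\}.
\]

A \emph{block} $B(\delta,H,p,\sigma)$ consists of
\begin{enumerate}
\item one kick step with these parameters;
\item $H+8N^4$ retreat steps of size $\delta$;
\item for $s=1,\dots,S$ in turn, $2N^2$ retreat steps of size $2^{-s}\delta$.
\end{enumerate}

The blocks are combined with the weights of a differentiation formula. For $0\le l\le N$ let $p_l=\sin^2\frac{l\pi}{2N}$, and let
\[
w_0=-\frac{2N^2+1}{3},\quad w_l=\frac{2(-1)^{l+1}}{p_l},\quad w_N=(-1)^{N+1},
\]
where the middle formula is for $0<l<N$. This is the first row of the Chebyshev differentiation matrix \cite[Ch.~6]{Tref}, transferred to $[0,1]$. Thus every polynomial $Q$ of degree at most $N$ satisfies
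\begin{equation}\label{cheb}
Q'(0)=\sum_{l=0}^Nw_lQ(p_l).
\end{equation}
Taking $Q(p)=-\cos(N\arccos(1-2p))$ gives $\sum_l|w_l|=2N^2$. For $a=(l,h,\sigma)$ in $\cA=\{0,\dots,N\}\times\{0,1\}\times\{\pm1\}$, define
\[
\omega_a=\frac{\sigma(2h-1)w_l}{8N^2}.
\]
Then $\sum_a|\omega_a|=1$, $|\omega_a|\ge1/(8N^2)$ and $|\cA|\le6N$. We consider two versions of a cycle.

\medskip\noindent
\fbox{\parbox{0.96\columnwidth}{\textbf{Algo.~1.} For every $a=(l,h,\sigma)\in\cA$, in a fixed order, run the block $B(\rho\,\omega_a,H_h,p_l,\sigma)$.

\smallskip
\textbf{Algo.~2 (shared seed).} Draw one $a=(l,h,\sigma)$ with probability $|\omega_a|$, independently of earlier cycles, and run the block $B(\rho\sgn(\omega_a),H_h,p_l,\sigma)$.}}
\medskip

The kind and the parameters of step $k$ are determined by $k$, together with the shared seed in Algo.~2. Both algorithms are therefore memoryless sign rules.

\subsection{Stochastic Subgradient Interpretation}
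Throughout this subsection Assumption~\ref{a:graph} holds and $N\ge n$. Lemmas~\ref{l:retreat}--\ref{l:equal} concern a single coordinate.

Let $F:\bR^n\to\bR^n$ be the retreat step of size one. It lowers $y_i$ by one if $y_j\le y_i$ for all $j\in\cN_i$, and otherwise leaves $y_i$ unchanged. The step of size $\delta$, of either sign, is $F_\delta(\bm y)=\delta F(\bm y/\delta)$. These maps commute with adding a common constant to all entries. The first lemma says that the network never stops retreating, and that it contracts while doing so.

\begin{lemma}\label{l:retreat}
For all $\bm y\in\bR^n$ and $k\ge0$,
\begin{enumerate}[label=(\alph*)]
\item $\max_iF^k(\bm y)_i\le\max_iy_i-\lfloor k/N\rfloor$;
\item $v(F^k(\bm y))\le N+[v(\bm y)-\lfloor k/N\rfloor]_+$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:a}.\end{proof}

The second lemma says that any single agent can halt the retreat.

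\begin{lemma}\label{l:stop}
Let $\bm u\in[0,1)^n$ and $i\in\cV$. Then $F^H(\bm u+H\bm e_i)$ is the same vector for all integers $H\ge N^2$.
\end{lemma}
\begin{proof}
Before each of the first $H$ steps, agent $i$ is at height at least $1$ and all others are below $1$. Hence $i$ moves at each of these steps and ends at $u_i$. Meanwhile the other agents follow an autonomous rule that does not involve $H$: those who observe $i$ stay, and the rest apply $F$. It suffices to show that this rule, started from $(u_j)_{j\ne i}$, reaches a fixed point within $N^2$ steps.

We claim that an agent $j$ whose shortest chain to $i$ has length $s$ never goes below $1-s$. If $s=1$, it stays at $u_j\ge0$. If $s>1$, it observes an agent whose shortest chain has length $s-1$, and which by induction never goes below $2-s$. So $j$ moves only from heights at least $2-s$, and the claim follows.

Each agent therefore moves fewer than $n$ times, and there are fewer than $N^2$ moves in total. A step without a move occurs only at a fixed point.
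\end{proof}

Let $\Gamma=F_{2^{-S}}^{2N^2}\circ\dots\circ F_{1/2}^{2N^2}$ and $\Psi_H=\Gamma\circ F^{H+8N^4}$. The map $\Gamma$ lowers each entry by an amount in $[0,2N^2]$. A block sends $\bm x$ to
\begin{equation}\label{blockmap}
\bm x^+=\delta\,\Psi_H(\bm x/\delta+\bm u+H\bm\xi).
\end{equation}
For $\bm q\in[0,1]^n$ define
\[
P_H(\bm q)=\bE\av\big(\Psi_H(\bm u+H\bm\xi)\big),
\]
where $\bm u$ is uniform on $[0,1)^n$, each $\xi_i$ is Bernoulli with mean $q_i$, and all these variables are independent. This is the expected displacement of the mean in a block of unit size started from consensus.

\begin{lemma}\label{l:block}
Consider a block with $H\in\{H_0,H_1\}$ and any $S\ge1$, started from $\bm x$. Let $q_i=\bP(\xi_i=1)$.
\begin{enumerate}[label=(\alph*)]
\item During the block each state stays within $M|\delta|$ of its starting value. This holds for every $N\ge2$, whatever the agents observe.
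\item $v(\bm x^+)\le N2^{-S}|\delta|+[v(\bm x)-4N^3|\delta|]_+$.
\item $|\bE\av(\bm x^+)-\av(\bm x)-\delta P_H(\bm q)|\le2MNv(\bm x)$.
\item $|P_H(\bm q)-P_H(\bm q')|\le2M\|\bm q-\bm q'\|_1$ for all $\bm q'\in[0,1]^n$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:b}.\end{proof}

In both algorithms $\rho/(8N^2)\le|\delta|\le\rho$, and the sizes $|\delta|$ in a cycle add up to $\rho$. Hence no coordinate moves by more than $M\rho$ during a cycle. Also, each block changes the spread from $v$ to at most
\begin{equation}\label{spread}
\epsilon+[v-\rho]_+\le\max\{\epsilon,\ v-\rho/2\}.
\end{equation}

The function $P_H$ depends on the graph in a complicated way. To first order, however, its dependence on $H$ treats all agents equally.

\begin{lemma}\label{l:equal}
There is $\theta\in[N^2,5N^3]$, depending only on $\cG$, $N$ and $S$, such that for all $\bm q\in[0,1]^n$,
\begin{equation}\label{equal}
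\sum_{l=0}^Nw_l\big(P_{H_1}(p_l\bm q)-P_{H_0}(p_l\bm q)\big)=\theta\sum_{i=1}^nq_i .
\end{equation}
\end{lemma}
\begin{proof}
For $I\subseteq\cV$ let $\Lambda_H(I)=\bE\av(\Psi_H(\bm u+H\sum_{i\in I}\bm e_i))$. Then
\[
P_H(p\bm q)=\sum_{I\subseteq\cV}\Lambda_H(I)\prod_{i\in I}pq_i\prod_{i\notin I}(1-pq_i).
\]
This is a polynomial in $p$ of degree at most $n\le N$. Its derivative at $0$ is $\sum_iq_i(\Lambda_H(\{i\})-\Lambda_H(\emptyset))$. Lemma~\ref{l:stop} gives $\Lambda_{H_1}(\{i\})=\Lambda_{H_0}(\{i\})$ for every $i$. So \eqref{cheb} yields \eqref{equal} with
\[
\theta=\Lambda_{H_0}(\emptyset)-\Lambda_{H_1}(\emptyset).
\]

To bound $\theta$, fix $\bm u$, and let $\bm z=F^{H_0+8N^4}(\bm u)$, $\mu=\max_iz_i$ and $m=H_1-H_0=4N^3-N^2$. Then $\Psi_{H_0}(\bm u)=\Gamma(\bm z)$ and $\Psi_{H_1}(\bm u)=\Gamma(F^m(\bm z))$. By Lemma~\ref{l:retreat}, $v(\bm z)\le N$, and all entries of $F^m(\bm z)$ are at most $\mu-m/N$. Hence
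\begin{align*}
\mu-N-2N^2&\le\av(\Psi_{H_0}(\bm u))\le\mu,\\
\mu-N-m-2N^2&\le\av(\Psi_{H_1}(\bm u))\le\mu-m/N .
\end{align*}
The difference of the two means lies in $[2N^2-2N,\ 4N^3+N^2+N]$. For $N\ge2$ this interval is contained in $[N^2,5N^3]$.
\end{proof}

We can now identify a cycle with a stochastic subgradient step for \eqref{prob}. Put $\beta=0$ for Algo.~2. For Algo.~1, put $\beta=d/(2r)$ if $r>0$, and put $\beta=\sqrt d\,L/c$ if $r=0$ and all gradients $\nabla f_i$ are $L$-Lipschitz. Algo.~1 is used only in these two cases.

\begin{theo}\label{t:drift}
Suppose that Assumption~\ref{a:graph} holds and $N\ge n$. Let a cycle start from states $x_1,\dots,x_n$ of spread at most $2\epsilon$. Suppose that $\|\nabla f_i(y)\|\le c$ whenever $\|y-\bar x\|_\infty\le r+2\epsilon$. Then the mean $\bar x^+$ at the end of the cycle satisfies
\begin{equation}\label{drift}
\bE\bar x^+=\bar x-\alpha\sum_{i=1}^n\bE\nabla f_i(x_i+r\zeta_i)+\eta .
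\end{equation}
Here the scalar $\alpha\in[\rho/(8c),N\rho/c]$ depends only on $\cG$ and the parameters, and
\[
\|\eta\|\le b:=\sqrt d\,\big(24MN^2\epsilon+2M^2N\beta\rho^2\big).
\]
\end{theo}
\begin{proof}
Fix a coordinate, and let $g_i(y)$ be that coordinate of $\nabla f_i(y)$. Define
\[
q_i^\sigma(y)=\bE\min\{1,[-\sigma g_i(y+r\zeta_i)/c]_+\}
\]
and $\bm q^\sigma=(q_i^\sigma(x_i))_{i\in\cV}$. No clipping occurs at the starting states, so
\[
q_i^{+1}(x_i)-q_i^{-1}(x_i)=-\bE g_i(x_i+r\zeta_i)/c .
\]
Lemma~\ref{l:equal}, applied to $\bm q^{+1}$ and $\bm q^{-1}$, gives
\begin{equation}\label{ideal}
\sum_{a=(l,h,\sigma)}\rho\,\omega_aP_{H_h}(p_l\bm q^\sigma)=-\frac{\theta\rho}{8N^2c}\sum_{i=1}^n\bE g_i(x_i+r\zeta_i).
\end{equation}
Let $\alpha=\theta\rho/(8N^2c)$. It lies in the stated interval and is the same for all coordinates. It remains to compare the expected displacement of the mean with the left side of \eqref{ideal}.

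For Algo.~2, condition on $a$ and apply Lemma~\ref{l:block}(c). Since $|\omega_a|\sgn(\omega_a)=\omega_a$, the two quantities differ by at most $4MN\epsilon$.

For Algo.~1, every block starts with spread at most $2\epsilon$, by \eqref{spread}. Condition on the states $y_1,\dots,y_n$ at the start of block $a$. In the chosen coordinate, the coins $\xi_i$ are independent with means $p_lq_i^\sigma(y_i)$. We have
\[
|q_i^\sigma(y_i)-q_i^\sigma(x_i)|\le\beta\|y_i-x_i\|_\infty\le\beta M\rho .
\]
For Lipschitz gradients the first inequality is immediate. For $r>0$ it holds because the laws of $y_i+r\zeta_i$ and $x_i+r\zeta_i$ are within $\|y_i-x_i\|_1/(2r)$ in total variation.

By Lemma~\ref{l:block}(c) and (d), the expected displacement in block $a$ therefore differs from $\rho\,\omega_aP_{H_h}(p_l\bm q^\sigma)$ by at most
\[
4MN\epsilon+\rho|\omega_a|\cdot2MN\cdot\beta M\rho .
\]
Summing over at most $6N$ blocks bounds each coordinate of $\eta$ by $b/\sqrt d$.
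\end{proof}

In the main term of \eqref{drift}, the graph affects the length of the step but not its direction. In particular, no Perron vector appears.

\section{Convergence Analysis}\label{s:conv}

We first derive the basic inequality. Suppose that the conditions of Theorem~\ref{t:drift} hold, let $x^\star\in\cX^\star$, and put $y=x_i+r\zeta_i$. The subgradient inequalities at $y$ and at $\bar x$ give
\[
\nabla f_i(y)^{\mathsf T}(\bar x-x^\star)\ge f_i(\bar x)-f_i(x^\star)-2c\|y-\bar x\|.
\]
Moreover $\|y-\bar x\|\le\sqrt d\,(r+2\epsilon)$ and $\|\bar x^+-\bar x\|\le\sqrt d\,M\rho$. Expanding the square and using \eqref{drift}, we obtain
\begin{align}
\bE\|\bar x^+-x^\star\|^2\le{}&\|\bar x-x^\star\|^2-2\alpha\big(f(\bar x)-f^\star\big)\notag\\
&+2b\|\bar x-x^\star\|+dM^2\rho^2\notag\\
&+4\alpha cN\sqrt d\,(r+2\epsilon).\label{basic}
\end{align}

For the main result, cycle $t=1,2,\dots$ uses the parameters
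\begin{equation}\label{sched}
\begin{gathered}
N_t=\lceil\ln\ln(t+15)\rceil,\qquad c_t=N_t^5\,t^{1/4},\\
\rho_t=t^{-3/4},\qquad r_t=t^{-3/8},\qquad\epsilon_t=t^{-2}/2 .
\end{gathered}
\end{equation}
They involve no information about the network or the costs.

\begin{theo}\label{t:conv}
Suppose that Assumptions~\ref{a:graph} and \ref{a:cost} hold. Run Algo.~1 with \eqref{sched}, starting at any cycle and from any states. Then almost surely there is $x^\star\in\cX^\star$ such that $\lim_{k\to\infty}x_i^k=x^\star$ for all $i\in\cV$.
\end{theo}
\begin{proof}
Let $\bar x_t$ and $v_t$ be the mean and the spread at the start of cycle $t$.

\emph{Claim 1: The conditions of Theorem~\ref{t:drift} hold in all cycles after a deterministic one.}

By Lemma~\ref{l:block}(a), up to the end of cycle $t$ no coordinate has moved by more than $\sum_{s\le t}11N_s^4\rho_s\le44N_t^4t^{1/4}$. By Assumption~\ref{a:cost}, the subgradients that appear in Theorem~\ref{t:drift} are then $O(N_t^4t^{1/4})$, with a deterministic constant. Since $N_t\to\infty$, there is $t_1$ such that for $t\ge t_1$ these subgradients are bounded by $c_t$, $N_t\ge n$, and $\epsilon_t\le2\epsilon_{t+1}$.

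For $t\ge t_1$, \eqref{spread} gives $v_{t+1}\le\max\{\epsilon_t,v_t-\rho_t/2\}$. Now $v_{t_1}$ has a deterministic bound and $\sum_t\rho_t=\infty$. So $v_t\le2\epsilon_t$ occurs within a deterministic number of cycles. Once it occurs it persists, since then $v_{t+1}\le\epsilon_t\le2\epsilon_{t+1}$.

\emph{Claim 2: $\bar x_t$ converges almost surely to a point of $\cX^\star$.}

Fix $x^\star\in\cX^\star$, let $V_t=\|\bar x_t-x^\star\|^2$, and let $\mathcal F_t$ be the history before cycle $t$. By \eqref{basic}, $2\sqrt{V_t}\le1+V_t$ and the bounds on $\alpha$, for large $t$ we have
\[
\bE[V_{t+1}\mid\mathcal F_t]\le(1+b_t)V_t-\frac{\rho_t}{4c_t}\big(f(\bar x_t)-f^\star\big)+\gamma_t,
\]
where $\gamma_t=b_t+dM_t^2\rho_t^2+4N_t^2\sqrt d\,\rho_t(r_t+2\epsilon_t)$. Since $\rho_t^2/r_t=\rho_tr_t=t^{-9/8}$, both $b_t$ and $\gamma_t$ are $O(N_t^9t^{-9/8})$ and hence summable.

The Robbins--Siegmund theorem \cite{RS} states the following. If nonnegative adapted sequences satisfy $\bE[V_{t+1}\mid\mathcal F_t]\le(1+b_t)V_t-U_t+\gamma_t$ with $\sum_t(b_t+\gamma_t)<\infty$, then almost surely $V_t$ converges and $\sum_tU_t<\infty$. As $\sum_t\rho_t/c_t=\sum_t1/(tN_t^5)=\infty$, it follows that $\liminf_tf(\bar x_t)=f^\star$.

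Apply this to each point of a countable dense subset of $\cX^\star$. Almost surely, $\|\bar x_t-x^\star\|$ then converges for every $x^\star\in\cX^\star$. The sequence $\bar x_t$ is bounded, so a subsequence along which $f$ tends to $f^\star$ has a limit point in $\cX^\star$. The distance to this point converges, and so it converges to zero.

Finally, for large $t$, every state during cycle $t$ is within $\sqrt d\,(2\epsilon_t+M_t\rho_t)$ of $\bar x_t$, and this bound tends to zero.
\end{proof}

Because the starting cycle and states are arbitrary, the algorithm recovers without reinitialization from finitely many changes of the states, the costs or the network, provided that the clock is kept. Taking $f_i(x)=\|x-y_i\|^2$ shows that the agents converge to the exact average of private data $y_i$.

We turn to non-asymptotic bounds. Suppose that the agents know $N\ge n$, a bound $c$ on all subgradient norms, and $R>0$ with $\max_i\|x_i^0-x^\star\|\le R$ for some $x^\star\in\cX^\star$. Given an integer $T\ge2$ and $\tau\in(0,T^{-1/2}]$, let
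\[
\delta_0=\frac{R}{2N^3},\qquad\rho=\tau\delta_0,\qquad\epsilon=\frac{\rho}{48N^2T}.
\]
The agents first run the block $B(\delta_0,H_0,0,1)$ with $S=\lceil\log_2(N\delta_0/\epsilon)\rceil$. They then run $T$ cycles with the constant parameters $(N,c,\rho,r,\epsilon)$. Let $K$ be the largest possible total number of steps, and let
\[
\mathcal E=\frac1T\sum_{t=1}^T\bE\Big[\max_{i\in\cV,\ k\text{ in cycle }t}f(x_i^k)\Big]-f^\star .
\]
In particular, $\bE[\min_{k\le K}\max_if(x_i^k)]-f^\star\le\mathcal E$. Below, $C$ denotes absolute constants.

\begin{theo}\label{t:rate}
Under Assumption~\ref{a:graph} and the setting above, the following bounds hold.
\begin{enumerate}[label=(\alph*)]
\item For Algo.~2 with $r=0$ and $\tau=T^{-1/2}$,
\[
\mathcal E\le C\,dN^7cR\sqrt{\frac{\ln K}{K}} .
\]
\item If the gradients are $L$-Lipschitz, then Algo.~1 with $r=0$ and $\tau^{-2}=T(1+24\sqrt d\,N^2LR/c)$ gives $\mathcal E=O(cR\sqrt{\ln K/K})$.
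\item Without smoothness, Algo.~1 with $r=12dN^2RT^{-1/3}$ and $\tau=T^{-2/3}$ gives $\mathcal E=O(cR(\ln K/K)^{1/3})$.
\end{enumerate}
The implied constants are polynomial in $N$ and $d$, and in (b) also in $LR/c$. They do not otherwise depend on $\cG$.
\end{theo}
\begin{proof}
The initial spread is at most $2R=4N^3\delta_0$. By Lemma~\ref{l:block}(a) and (b), the first block leaves spread at most $\epsilon$, and
\[
\|\bar x_1-x^\star\|\le R+\sqrt d\,M\delta_0\le R_0:=6\sqrt d\,NR .
\]
By \eqref{spread}, inequality \eqref{basic} applies to all $T$ cycles, with the same $\alpha\ge\tau R/(16N^3c)$.

We have $\sqrt d\,M\rho\le\tau R_0$, so $dM^2\rho^2\le R_0^2/T$. In all three cases $24N^2\beta R\tau^2T\le1$. Hence
\[
b\le\frac{\tau R_0}{2T}+\frac{2N\beta\tau^2R_0^2}{\sqrt d}\le\frac{R_0}{T}.
\]
With $V_t=\|\bar x_t-x^\star\|^2$, this gives $2b\sqrt{V_t}\le(R_0^2+V_t)/T$. Thus \eqref{basic} becomes
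\begin{align*}
\bE V_{t+1}\le{}&\Big(1+\frac1T\Big)\bE V_t-2\alpha\,\bE\big[f(\bar x_t)-f^\star\big]\\
&+\frac{2R_0^2}{T}+4\alpha cN\sqrt d\,(r+2\epsilon).
\end{align*}
Multiply by $(1+1/T)^{-t}\in[1/e,1]$ and sum over $t=1,\dots,T$. The terms $\bE V_t$ telescope, and
\[
\frac1T\sum_{t=1}^T\bE f(\bar x_t)-f^\star\le\frac{3eR_0^2}{2\alpha T}+2ecN\sqrt d\,(r+2\epsilon).
\]
During cycle $t$ all states are within $\tau R_0+2\sqrt d\,\epsilon$ of $\bar x_t$, and $f$ is $Nc$-Lipschitz. Since $\epsilon\le\tau R$ and $\tau\le1/(\tau T)$, we obtain
\begin{equation}\label{master}
\mathcal E\le Cc\Big(\frac{dN^5R}{\tau T}+\sqrt d\,Nr\Big).
\end{equation}

Every block has $S\le1+\log_2(48N^3T/\tau)$, and so it has at most $CN^4\ln(1/\tau)$ steps. Hence $T\le K\le CN^4T\ln(1/\tau)$ for Algo.~2. For Algo.~1 the same holds with $N^5$ in place of $N^4$. Substituting the chosen $\tau$ and $r$ into \eqref{master} proves (a)--(c).
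\end{proof}

In cases (a) and (b), the exponent of $K$ equals the one obtained in \cite{ZYB} for undirected graphs, and in \cite{NO15} for digraphs with real messages and known out-degrees.

\section{Time-Varying Digraphs}\label{s:tv}

\subsection{State-Dependent Switching}
A directed cycle through all agents is balanced. On any sequence of such cycles, averaging with the observed agent is a doubly stochastic update. The classical subgradient method therefore solves \eqref{prob} for Lipschitz costs \cite{NO09,NOR18}. With signs, even consensus is out of reach.

\begin{theo}\label{t:imp}
Let $d=1$ and $f_i\equiv0$. Consider a memoryless sign rule, with or without a shared seed. Suppose that two agents that observe each other satisfy $x_1^k-x_2^k\to0$ almost surely, from every initial state. Then for $n=6$ there is a choice of a directed cycle $\cG^k$ through all agents, depending only on the order of the entries of $\bm x^k$, such that for Lebesgue-almost every $\bm x^0$,
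\[
\sup_kv(\bm x^k)=\infty\quad\text{almost surely.}
\]
\end{theo}
\begin{proof}
Let $U_+^k(s)$ and $U_-^k(s)$ be the increments at time $k$ of an agent with private seed $s$ whose only neighbor is above it or below it, respectively. They may depend on the shared seed. For independent private seeds $s_m,s_m'$, let
\[
Z^k=\sum_{m<k}\big(U_+^m(s_m)-U_-^m(s'_m)\big).
\]
For two agents with initial gap $\Delta>0$, the gap equals $\Delta-Z^k$ as long as it has stayed positive. The hypothesis therefore forces $\sup_kZ^k\ge\Delta$ almost surely, for every $\Delta$. Hence $\sup_kZ^k=\infty$ almost surely.

Rank the six agents so that $x_{(1)}\ge\dots\ge x_{(6)}$, breaking ties by index. Let $\cG^k$ be the cycle
\[
(3)\to(2)\to(1)\to(4)\to(5)\to(6)\to(3),
\]
in which each agent observes the next.

We first exclude ties. Fix all seeds. Up to the first tie, each $x_i^k-x_i^0$ lies in a finite set that does not depend on $\bm x^0$. The initial states that lead to a tie therefore lie in countably many hyperplanes. By Fubini's theorem, for almost every $\bm x^0$ there is almost surely no tie.

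Without ties, the agents $(2),(3),(6)$ see a higher neighbor, and $(1),(4),(5)$ see a lower one. Let $\Phi(\bm x)$ be the sum of the three largest entries minus the sum of the other three. It is the maximum of this difference over all splits into two triples, and $\Phi\le3v$. Evaluating at time $k+1$ the split that is optimal at time $k$, and summing over time, gives
\[
\Phi(\bm x^k)\ge\Phi(\bm x^0)+Z_1^k+Z_2^k-Z_3^k .
\]
Here $Z_1,Z_2,Z_3$ are formed like $Z$ from the seeds of the rank pairs $((3),(4))$, $((2),(5))$ and $((6),(1))$. The ranks at time $k$ are determined before the seeds of time $k$ are drawn. So, given the shared seed, $Z_1,Z_2,Z_3$ are independent copies of $Z$.

Condition on the shared seed. The processes $Y=Z_1+Z_2-Z_3$ and $Y'=Z_1-Z_2+Z_3$ have the same law. Their sum $2Z_1$ is almost surely unbounded above. Hence $\bP(\sup_kY^k=\infty)\ge1/2$. The increments of $Y$ are independent, so this probability equals one by Kolmogorov's zero-one law.
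\end{proof}

\subsection{Randomly Activated Digraphs}
Let $\cG$ be strongly connected, and let $\cG^k$ be i.i.d.\ random subgraphs of $\cG$, independent of the agents' coins. Suppose that each edge of $\cG$ is present with positive probability. This is a directed version of the random model of \cite{ZYB}.

We modify Algo.~1 as follows. Each retreat step of cycle $t$ is stretched over a window of $t$ time steps, and the agents move only at the end of the window. For each coordinate, an agent keeps one bit that records whether it has seen a neighbor ahead during the window. It retreats if it has not.

\begin{coro}\label{c:rand}
Under Assumption~\ref{a:cost} and the schedule \eqref{sched}, all states of the modified algorithm converge almost surely to a common point of $\cX^\star$.
\end{coro}
\begin{proof}
Let $p_{\min}$ be the least activation probability. Cycle $t$ has $O(N_t^5\ln(t+1))$ windows, and each misses some edge of $\cG$ with probability at most $n^2(1-p_{\min})^t$. By the Borel--Cantelli lemma, almost surely no edge is missed from some cycle on. Condition on the graph sequence. From that cycle on, the agents execute Algo.~1 on $\cG$, and Theorem~\ref{t:conv} applies.
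\end{proof}

\section{Application to Distributed Quantile Regression}\label{s:app}
Let agent $i$ hold a sample $(y_i,s_i)\in\bR\times\bR^d$. For a level $\kappa\in(0,1)$, quantile regression is problem \eqref{prob} with
\[
f_i(x)=\kappa[y_i-s_i^{\mathsf T}x]_++(1-\kappa)[s_i^{\mathsf T}x-y_i]_+ .
\]
The sum is polyhedral and nonnegative, so it has a minimizer. The subgradients are bounded by $\max_i\|s_i\|$. Theorems~\ref{t:conv} and \ref{t:rate} therefore apply on every static strongly connected digraph. If $d=1$ and $s_i=1$, the agents find a sample quantile by comparisons alone.

\begin{example}
Let $n\ge3$ be odd, and take $\kappa=1/2$, $s_i=1$ and $y_i=i$. Agent $1$ observes agent $2$, agent $n$ observes agent $1$, and every other agent $i$ observes $1$ and $i+1$. Consider the subgradient method with exact relative states and the weights $1/(2|\cN_i|)$. Its Perron vector satisfies $\pi_1=\pi_2$ and $\pi_{i+1}=\pi_i/2$ for $2\le i<n$. Hence $1/3<\pi_1=\pi_2<1/2$, and the method converges to the weighted median $2$, however large $n$ is. Algo.~1 with \eqref{sched} uses only signs and converges almost surely to the true median $(n+1)/2$.
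\end{example}

\section{Conclusions}\label{s:con}
On every static strongly connected digraph, memoryless anonymous agents can minimize a sum of convex costs exactly, using a clock, private coins and noiseless signs of relative states. This holds whenever a minimizer exists and the subgradients grow at most linearly. The proof rests on the fact that every agent has the same power to halt a retreating network. Under state-dependent switching, by contrast, memoryless sign rules cannot reach consensus.

Our algorithms establish solvability, and their constants are too large for direct use on big networks. The best dependence on $n$ and $K$ remains open. So do the case of noisy signs and the question whether memory is needed when the digraph switches independently of the states.

\appendices
\section{Proof of Lemma~\ref{l:retreat}}\label{ap:a}
(a) Let $\mu=\max_iy_i$, and consider the set of agents strictly above $\mu-1$. No agent enters this set. While it is nonempty, it contains a highest agent, which moves and thereby leaves it. The set is therefore empty after $n\le N$ steps. Repeating the argument proves (a).

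(b) Let $\bm z=F^k(\bm y)$. If agent $i$ has moved at least once, then
\begin{equation}\label{moved}
z_j\le z_i+1\quad\text{for all }j\in\cN_i .
\end{equation}
Indeed, just before its last move, $i$ was at $z_i+1$ and no neighbor was above it. Entries never increase, which gives \eqref{moved}.

Let $m=\min_iy_i$ and $m'=\min_iz_i$. If $m'\ge m-N$, then (a) gives $v(\bm z)\le v(\bm y)-\lfloor k/N\rfloor+N$.

Suppose instead that $m'<m-N$. Take a chain $i_0,\dots,i_s$ with $s<n$ from a lowest to a highest agent of $\bm z$. We show by induction that $z_{i_l}\le m'+l$, which is clear for $l=0$. If it holds for some $l<s$, then $z_{i_l}<m$. So $i_l$ has moved, and \eqref{moved} gives the claim for $l+1$. Hence $v(\bm z)\le s<N$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{l:block}}\label{ap:b}
By \eqref{blockmap} we may take $\delta=1$.

(a) The kick raises a state by at most $1+4N^3\le M$. The retreat steps lower it by at most $4N^3+8N^4+2N^2\le M$ in total.

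(b) Let $E=[v(\bm x)-4N^3]_+$. After the kick the spread is at most $v(\bm x)+1+4N^3$. Since $\lfloor(H+8N^4)/N\rfloor\ge8N^3+1$, Lemma~\ref{l:retreat}(b) bounds the spread after the unit steps by $N+E$.

Suppose that the spread before stage $s$ is at most $2^{-(s-1)}N+E$. In units of $2^{-s}$ this is $2N+2^sE$. By Lemma~\ref{l:retreat}(b), the $2N^2$ steps of the stage reduce it to at most $N+2^sE$ in these units, that is, to $2^{-s}N+E$. Induction on $s$ proves (b).

(c) By translation we may assume $\av(\bm x)=0$. The laws of $\bm x+\bm u$ and $\bm u$ differ in total variation by at most $\sum_i|x_i|\le Nv(\bm x)$, and $\bm\xi$ is independent of $\bm u$. By (a), both $\av(\Psi_H(\bm x+\bm u+H\bm\xi))$ and $\av(\Psi_H(\bm u+H\bm\xi))$ lie in $[-M,M]$. Their expectations therefore differ by at most $2MNv(\bm x)$.

(d) Vectors of independent coins with means $\bm q$ and $\bm q'$ can be coupled so that they differ with probability at most $\|\bm q-\bm q'\|_1$. The bound follows from (a) as in (c). \hfill$\blacksquare$

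\begin{thebibliography}{99}
\bibitem{NO09} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, 2009.
\bibitem{NOR18} A. Nedi\'c, A. Olshevsky, and M. G. Rabbat, ``Network topology and communication-computation tradeoffs in decentralized optimization,'' \emph{Proc. IEEE}, vol.~106, no.~5, 2018.
\bibitem{ZYB} J. Zhang, K. You, and T. Ba\c{s}ar, ``Distributed discrete-time optimization in multi-agent networks using only sign of relative state,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~6, 2019; arXiv:1709.08360.
\bibitem{CLX} G. Chen, F. L. Lewis, and L. Xie, ``Finite-time distributed consensus via binary control protocols,'' \emph{Automatica}, vol.~47, no.~9, 2011.
\bibitem{LRF} P. Lin, W. Ren, and J. A. Farrell, ``Distributed continuous-time optimization: Nonuniform gradient gains, finite-time convergence, and convex constraint set,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~5, 2017.
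\bibitem{MA} V. S. Mai and E. H. Abed, ``Distributed optimization over weighted directed graphs using row stochastic matrix,'' in \emph{Proc. American Control Conf.}, 2016.
\bibitem{XYTSW} P. Xie, K. You, R. Tempo, S. Song, and C. Wu, ``Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~12, 2018.
\bibitem{NO15} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~3, 2015.
\bibitem{MO} A. Makhdoumi and A. Ozdaglar, ``Graph balancing for distributed subgradient methods over directed graphs,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.
\bibitem{XMXAK} C. Xi, V. S. Mai, R. Xin, E. H. Abed, and U. A. Khan, ``Linear convergence in optimization over directed graphs with row-stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~10, 2018.
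\bibitem{LSY} L. Liang, Y. Song, and K. Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Fundamental limitations for anonymous distributed systems with broadcast communications,'' in \emph{Proc. Allerton Conf.}, 2015.
\bibitem{MS} D. Mosk-Aoyama and D. Shah, ``Fast distributed algorithms for computing separable functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, 2008.
\bibitem{CL} B. Charron-Bost and P. Lambein-Monette, ``Randomization and quantization for average consensus,'' arXiv:1804.10919.
\bibitem{BG} V. C. Barbosa and E. Gafni, ``Concurrency in heavily loaded neighborhood-constrained systems,'' \emph{ACM Trans. Program. Lang. Syst.}, vol.~11, no.~4, 1989.
\bibitem{RSi} M. I. Reiman and B. Simon, ``Open queueing systems in light traffic,'' \emph{Math. Oper. Res.}, vol.~14, no.~1, 1989.
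\bibitem{TBG} K. Temme, S. Bravyi, and J. M. Gambetta, ``Error mitigation for short-depth quantum circuits,'' \emph{Phys. Rev. Lett.}, vol.~119, 180509, 2017.
\bibitem{DBW} J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, ``Randomized smoothing for stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~22, no.~2, 2012.
\bibitem{Tref} L. N. Trefethen, \emph{Spectral Methods in MATLAB}. SIAM, 2000.
\bibitem{RS} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971.
\end{thebibliography}

\end{document}
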